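# Multi-task Linear Regression with Small Eigenvalues: The Minimax Price of Out-of-Sample Safety

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task estimator is safe if no task does much worse than it would alone. Kim (2026) showed that, for in-sample error, safety and efficient transfer can coexist with no lower bound on the covariate eigenvalues. We show that this fails out of sample, and we determine by how much. For covariates in the unit ball, we find the minimax population MSE among all coefficient estimators whose risk never exceeds $K$ times that of single-task least squares. The rate is the known multi-task rate plus a new term, which counts small eigenvalues and does not decrease with the number of tasks. It is sharp for every spectrum, up to constant factors in the risk and in $K$, and a polynomial-time estimator attains it adaptively. Under fast eigendecay in dimension $d$, improving on the single-task rate requires $K\gtrsim\sqrt d$. Pooling $m$ tasks requires $K\asymp\sqrt{d\log m}$, and adapting to all levels of heterogeneity requires $K\asymp d$. The new term disappears if the fitted predictor may be nonlinear.

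## 1 Introduction

Multi-task learning borrows data across related problems, at the risk of *negative transfer* when the problems turn out to be unrelated. Recent theory therefore asks one estimator for three properties (Duan and Wang, 2023; Kim, 2026). It should adapt to unknown task similarity, tolerate outlier tasks, and never fall far behind independent-task learning (ITL). We ask when these properties are compatible for prediction at new covariates.

**Problem Setup.** There are $m$ linear regression tasks in $\mathbb R^d$. Each has $N$ covariates, of which $n\le N$ are labeled; the usual setting is $N=n$. All but a fraction $\varepsilon$ of the parameters lie within $\delta$ of a common center. ITL has risk of order $d/n$, while the benchmark multi-task rate is
$$
\mathcal R_0:=\frac{d}{mn}+\min\Big(\delta^2,\frac dn\Big)+\varepsilon\frac dn. \tag{1}
$$

**The Role of Small Eigenvalues.** Duan and Wang (2023) attain (1), up to logarithms, for well-conditioned designs. Kim (2026) asks whether the dependence on the smallest eigenvalue is intrinsic to prediction, and shows that for *in-sample* error it is not.

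That paper's population bounds need more. They contain either a factor $\nu_j$ comparing empirical and population second moments, or a term involving a known bound on the parameters. For covariates that are only assumed bounded in norm, $\nu_j$ is controlled once $n$ exceeds the inverse of the smallest eigenvalue, up to logarithms. An eigenvalue condition has thus returned. *Is some such condition necessary for safe transfer out of sample, and if so, which one?*

### 1.1 Overview of Results

Call a procedure $K$-safe if each task's population risk is at most $K$ times its ITL risk, for all parameters and all covariate laws on the unit ball. The comparison uses the same law on both sides, so a procedure is not blamed for laws that also make ITL inaccurate.

**Theorem 1 (Informal).** *Among $K$-safe procedures that output coefficient vectors, the minimax population MSE is*
$$
\frac{d}{mn}+\min\Big(\delta^2,\frac dn\Big)+\varepsilon\frac dn+\frac{\Psi(K,\delta)}{n},
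$$
*where the exposed dimension $\Psi$ is an explicit function of the spectrum. Moreover:*

1. **Necessity.** *The loss $\Psi(K,0)/n$ is incurred at every parameter value, for any number of tasks, even if the tasks are identical.*
2. **Adaptivity.** *One polynomial-time estimator attains the rate without knowing $\varepsilon$, $\delta$ or the spectrum.*
3. **Nonlinear prediction.** *A predictor that reverts to ITL at high-leverage test points is $O(1)$-safe and attains (1) for every spectrum.*

For example, suppose half of the eigenvalues lie below $1/(Nd)$. Then every coefficient estimator with $K\lesssim\sqrt d$ has risk $\gtrsim d/n$, so the other tasks do not improve its rate at all.

### 1.2 Background

Tian, Li and Avella Medina (2026) sharpen the contamination term in robust multi-task learning under local strong convexity. Lim and Kolar (2026) obtain safety by projection, under a curvature condition on the target design. Stein-type transfer estimators improve on target-only estimation for a quadratic loss specified in advance (Chen, Owen and Shi, 2015; Jing et al., 2026; Wang and Lin, 2026). Here the loss matrix is the unknown population second moment. The impossibility results of Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) concern a different obstacle, adaptation to source quality in classification.

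It is classical that shrinkage can harm individual coordinates (Efron and Morris, 1972; Rao and Shinozaki, 1978). Huber and Leeb (2013) show that the James–Stein estimator can predict poorly out of sample, conditionally on the design. Our lower bound covers all estimators. It belongs to the family of constrained risk and bias–variance inequalities (Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023), and uses priors from minimax testing (Ingster and Suslina, 2003; Laurent, Loubes and Marteau, 2012).

Rare covariates are known to separate linear from nonlinear predictors in single-task regression (Shamir, 2015; Mourtada, Vaškevičius and Zhivotovskiy, 2021; Vaškevičius and Zhivotovskiy, 2023). We borrow this device. Our separation is measured against least squares, itself a linear predictor, so the loss we identify is caused by transfer.

Our estimator combines pairwise testing and averaging (Marienwald, Fermanian and Blanchard, 2021) with a nested selection rule in the style of Lepski (1991). Leverage corrections analyzed by exchangeability go back to Forster and Warmuth (2002).

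### 1.3 Notation

We write $[m]=\{1,\dots,m\}$ and $\|a\|_A^2=a^\top Aa$. The positive constants $c,C$ may change between lines. They, and the constants hidden in $\lesssim$ and $\asymp$, depend only on the number $L$ in Assumption 1 unless stated otherwise. Eigenvalues are listed in **increasing** order.

## 2 Problem Setup

Task $j$ has i.i.d. covariates $x_{j1},\dots,x_{jN}\sim P_j$ and responses
$$
y_{ji}=x_{ji}^\top\theta_j^\star+\epsilon_{ji},\qquad i\in[n].
$$
The noise is i.i.d. $\mathcal N(0,1)$ and independent of the covariates. Tasks are independent, and $n\ge2d$. Each $P_j$ belongs to the class $\mathcal P$ of laws on the unit ball that give no mass to any linear hyperplane. Write
$$
\bar\Sigma_j=\mathbb E_{P_j}[xx^\top],\qquad V_j=\sum_{i\le n}x_{ji}x_{ji}^\top,
$$
and let $\tilde\theta_j$ be least squares on task $j$ alone.

**Performance Measures.** The population MSE of a predictor $\hat f_j$ is
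$$
\mathcal E_j=\mathbb E_{x\sim P_j}\big(\hat f_j(x)-x^\top\theta_j^\star\big)^2 .
$$
A *coefficient estimator* is a possibly randomized procedure with $\hat f_j(x)=x^\top\hat\theta_j$. The risk of ITL is
$$
\mathcal I(P_j):=\mathbb E\operatorname{Tr}(\bar\Sigma_jV_j^{-1})\ \ge\ d/n,
$$
where the inequality is Jensen's. This is the exact single-task minimax risk under $P_j$ (Mourtada, 2022).

**Definition 1 (Safety).** A procedure is *$K$-safe* if $\mathbb E\mathcal E_j\le K\mathcal I(P_j)$ for every $j$, all laws in $\mathcal P$ and all parameters. It is *weakly $K$-safe* if $\mathbb P(\mathcal E_j>K\mathcal I(P_j))\le1/16$ in all these cases.

By Markov's inequality, a $K$-safe procedure is weakly $16K$-safe.

**Regularity Assumptions.** Safety is required on all of $\mathcal P$. We measure the benefit of transfer on well-behaved laws with an arbitrary spectrum.

**Assumption 1 (Regular Law).** The law is centered, is supported in the ball of radius $1/2$, and has covariance $\Sigma\succ0$. For every unit vector $v$, the variable $v^\top\Sigma^{-1/2}x$ has sub-Gaussian norm at most $L$ and a density bounded by $L$.

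Every positive spectrum with trace at most $1/12$ occurs with a universal $L$: take the uniform law on $\prod_k[-\sqrt{3\lambda_k},\sqrt{3\lambda_k}]$.

**Task Relatedness with Outliers.** Suppose all tasks have one regular law with covariance $\Sigma$. The parameters are *$(\varepsilon,\delta)$-related* if there are $\theta^\star\in\mathbb R^d$ and $S\subseteq[m]$ such that
$$
|S^c|\le\varepsilon m,\qquad \max_{j\in S}\|\theta_j^\star-\theta^\star\|_\Sigma\le\delta .
$$
We take $\varepsilon\le1/2$ with $\varepsilon m$ an integer. Closeness is measured in prediction space. Since $\Sigma\preceq I$, this class contains the Euclidean class of Duan and Wang (2023), and the two agree when $\delta=0$.

Our object of study is the safe minimax risk at this law,
$$
\mathcal R_K:=\inf_{\substack{K\text{-safe coefficient}\\ \text{estimators}}}\ \sup_{(\varepsilon,\delta)\text{-related}}\ \frac1m\sum_{j=1}^m\mathbb E\mathcal E_j .
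$$

## 3 Methodologies

Our estimator withholds transfer in the weakest eigendirections and lets the data decide how many.

Fix a task $j$ and put $n_0=\lfloor n/2\rfloor$. Let $H$ be the Gram matrix of its first $n_0$ covariates, and $\check\theta_j$ the least squares fit on those observations. Let $H'$ be the Gram matrix of its other $N-n_0$ covariates. Transfer is attempted only on the event
$$
\mathcal A_j:=\{V_j\preceq9H,\ \ H'\preceq3(N/n_0)H\}.
$$
Let $H$ have eigenvalues $h_1\le\dots\le h_d$ and orthonormal eigenvectors $q_k$. Define whitened coordinates and weights by
$$
[a]_k:=\sqrt{h_k}\,q_k^\top a,\qquad \hat w_k:=\frac1{1+Nd\,h_k/n_0}.
$$

**The Transfer Step.** A *pilot* is a random vector $\mu$, together with a known $\sigma^2\in\{1,3\}$, such that conditionally on all covariates
$$
z:=[\mu-\check\theta_j]/\sigma\sim\mathcal N(b,I_d)
$$
for some unknown $b$. Fix a threshold $t\in[1,\infty]$ and put
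$$
T_k:=\sum_{l\ge k}\hat w_l(z_l^2-1).
$$
If $\|z\|_2^2>16d$, set $\hat k=d$. Otherwise set
$$
\hat k:=\max\Big\{k\in[d]:\ T_k>t\ \text{ or }\ \sum_{l\ge k}\hat w_l^2>t^2\Big\},\qquad\max\emptyset:=0 .
$$
The output $\mathsf T(\mu)$ takes its first $\hat k$ whitened coordinates from $\check\theta_j$ and the others from $\mu$.

> **Algorithm 1: Safe Spectral Transfer**
>
> **Input:** the $m\ge2$ datasets and a threshold $t$. For each task $j$:
>
> **Step 1.** If $\mathcal A_j$ fails, return $\hat\theta_j=\t\tilde\theta_j$.
>
> **Step 2.** For each $j'\ne j$ with $V_{j'}\succeq H/2$, draw an independent $\omega_{j'}\sim\mathcal N(0,2H^{-1}-V_{j'}^{-1})$. Put $\mu_{j'}=\tilde\theta_{j'}+\omega_{j'}$ and $\hat\theta_{jj'}=\mathsf T(\mu_{j'})$, with $\sigma^2=3$. For the other $j'\neq j$, put $\hat\theta_{jj'}=\tilde\theta_j$.
>
> **Return:** $\hat\theta_j=\frac1{m-1}\sum_{j'\ne j}\hat\theta_{jj'}$.

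The added noise gives $\mu_{j'}\sim\mathcal N(\theta^\star_{j'},2H^{-1})$. So $\mu_{j'}$ is a pilot, with $b=[\theta_{j'}^\star-\theta_j^\star]/\sqrt3$.

**Pooled Variant.** For tasks with very different covariances we use a single pilot. Let $\hat\beta$ be least squares on the first $n_0$ observations of task $j$ together with all labeled observations of the other tasks. Its Gram matrix is $F=H+\sum_{j'\ne j}V_{j'}$, and
$$
\operatorname{Cov}(\hat\beta-\check\theta_j)=H^{-1}-F^{-1}.
$$
Hence $\mu=\hat\beta+\omega$, with an independent $\omega\sim\mathcal N(0,F^{-1})$, is a pilot with $\sigma=1$. The variant returns $\mathsf T(\mu)$ on $\mathcal A_j$ and $\tilde\theta_j$ otherwise.

**Parameter Selection.** The only tuning parameter is $t$. It is a fixed multiple of the desired safety factor $K$.

## 4 Our Spectral Quantity: The Exposed Dimension

For a spectrum $\lambda_1\le\dots\le\lambda_d$, put
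$$
w_k:=\frac1{1+Nd\lambda_k},\qquad
W_k^2:=\sum_{l=1}^d\min(w_k,w_l)^2,\qquad
\phi_k(K):=\min\Big(\frac{K^2}{W_k^2},\frac K{w_k}\Big).
$$

**Definition 2 (Exposed Dimension).** For $K>0$,
$$
\Psi(K,\delta):=\max_{k\in[d]}\,k\,e^{-\phi_k(K)}\ +\ \#\{k:\ n\delta^2w_k>K\}.
$$
This is nonincreasing in $K$. We set $\Psi(\infty,\delta)=0$.

To interpret $w_k$, consider a subpopulation of mass $1/N$ located at the $k$-th unit eigenvector. It may be absent from the sample. A bias of $s$ standard errors in that direction costs about $s^2/(Nn\lambda_k)$, while ITL has risk about $d/n+1/(Nn\lambda_k)$. The ratio is $s^2w_k$.

The subpopulation could also lie along any combination of eigenvectors, so small biases in many directions add up. The quantity $\phi_k$ is the error exponent of a test for this accumulated bias.

### 4.1 Examples

**Example 1 (Eigenvalues above $1/N$).** Here $w_k\le1/d$, so $\phi_k(K)\ge d$ for $K\ge1$. The count in Definition 2 vanishes unless $n\delta^2>d$. For $m\le e^d$ the new term is therefore absorbed in $\mathcal R_0$.

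**Example 2 (A Weak Subspace).** Suppose $s\ge1$ eigenvalues lie below $1/(Nd)$ and the rest lie above $1/N$. Then $\Psi(K,0)\asymp s$ for $1\le K\le\sqrt s$. Each task pays for learning these $s$ directions alone.

**Example 3 (Polynomial Decay).** The simulations of Kim (2026) multiply the $k$-th coordinate of a uniform unit vector by $k^{-\alpha}$. After halving, this law is regular for $d\ge3$. On the lower half of the spectrum, $w_k\asymp\min(1,d^{2\alpha}/N)$, with constants depending on $\alpha$.

## 5 Results for Coefficient Estimators

Throughout Sections 5 and 6, $n\ge Cd$ for a sufficiently large $C$. Except in Theorem 2, we also assume $2\le m\le e^d$.

### 5.1 A Lower Bound at Every Parameter

**Theorem 2 (Barrier to Safe Transfer).** *Let a coefficient estimator be weakly $K$-safe, where $K\ge1$. Let $P_j$ be regular, and compute $\phi_k$ from its spectrum. For all laws of the other tasks, all parameters $\theta_1^\star,\dots,\theta_m^\star$, and every $k\in[d]$,*
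$$
\mathbb P\Big(\mathcal E_j\ge\frac{k}{96n}\Big)\ \ge\ \frac18\,e^{-\phi_k(CK)} .
$$
*In particular, $\mathbb E\mathcal E_j\ge\Psi(CK,0)/(768n)$.*

**Discussion.** The bound holds at every parameter value. It therefore applies equally to clustered, low-rank and sparse models of relatedness.

Suppose $\lambda_{\lceil d/2\rceil}\le1/(Nd)$ and $K\le c\sqrt d$. Then $\mathcal E_j\ge d/(192n)$ with probability at least $1/10$. On identical tasks with this law, the estimator of Kim (2026) has $\mathcal E_j\lesssim d\log m/(mn)$ with probability $0.95$. Once $m$ exceeds a constant, that estimator is therefore not even weakly $c\sqrt d$-safe, and neither is any coefficient estimator with the same guarantee. This is consistent with Kim's population theorem, and shows that its additional terms cannot be dropped.

### 5.2 The Safe Minimax Rate

**Theorem 3 (Population MSE).** *Let $t\ge1$.*

- **Safety.** *Algorithm 1 and its pooled variant are $C_0t$-safe for a universal constant $C_0$.*
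- **Adaptivity and Robustness.** *Suppose the tasks share a regular law and are $(\varepsilon,\delta)$-related. Then Algorithm 1 has $\mathbb E\mathcal E_j\lesssim d/n$ for every $j$. For $j\in S$,*
$$
\mathbb E\mathcal E_j\lesssim\frac d{mn}+\min\Big(\delta^2,\frac dn\Big)+\varepsilon^2\frac dn+\frac{\Psi(t/128,\delta)}n .
$$

The upper and lower bounds match, which gives our main result.

**Theorem 4 (Minimax Rate under Safety).** *For every regular law, all $\varepsilon,\delta$, and every $K\ge C$,*
$$
c\Big(\mathcal R_0+\frac{\Psi(CK,\delta)}n\Big)\ \le\ \mathcal R_K\ \le\ C\Big(\mathcal R_0+\frac{\Psi(K/C,\delta)}n\Big).
$$
*The lower bound holds for all $K\ge1$.*

The rate can be inverted. Let $K^\star(\gamma)=\inf\{K\ge1:\mathcal R_K\le\gamma d/n\}$ be the safety factor needed to reduce the ITL rate by a factor $\gamma$.

**Corollary 1 (Price of Transfer).** *Suppose $w_1\le A\,w_{\lceil d/2\rceil}$. With constants also depending on $A$, for $Cn\mathcal R_0/d\le\gamma\le c$,*
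$$
K^\star(\gamma)\ \asymp\ 1+\frac{\sqrt{d\log(1/\gamma)}+n\delta^2}{1+Nd\lambda_1}.
$$

**Discussion of Optimality.** For such spectra and large $m$, Corollary 1 gives the following thresholds.

| Goal | Safety factor when $\lambda_1\le1/(Nd)$ | Condition for $K=O(1)$ |
|---|---|---|
| Risk at most $cd/n$ on identical tasks | $\sqrt d$ | $N\lambda_1\gtrsim d^{-1/2}$ |
| Risk $O(d/(mn))$ on identical tasks | $\sqrt{d\log m}$ | $N\lambda_1\gtrsim\sqrt{(\log m)/d}$ |
| Rate (1) for all $\delta$ | $d$ | $N\lambda_1\gtrsim1$ |

The last row shows that Kim's sample-size condition for norm-bounded covariates is necessary, up to logarithms, for full adaptivity in prediction space. Pooling alone is possible well before that condition holds. In Example 3 with $d$ large, safe pooling needs $N\gtrsim d^{2\alpha+1/2}\sqrt{\log m}$, while full adaptivity needs $N\gtrsim d^{2\alpha+1}$. The additional covariates need no labels.

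### 5.3 Different Covariances and Shifted Test Laws

The new term depends on each task's own spectrum. It does not depend on how well the tasks' covariances are balanced.

**Theorem 5 (Arbitrary Covariances).** *Let $P_1,\dots,P_m$ be regular laws with arbitrary covariances and exposed dimensions $\Psi_1,\dots,\Psi_m$. Let $\mathcal R_K'$ be the minimax task-averaged risk of $K$-safe coefficient estimators over identical parameters. For $K\ge C$,*
$$
\frac c{mn}\Big(d+\sum_j\Psi_j(CK,0)\Big)\le\mathcal R'_K\le\frac C{mn}\Big(d+\sum_j\Psi_j(K/C,0)\Big).
$$
*The pooled variant attains the upper bound.*

The same term appears for well-conditioned data if the test population may shift. For $p\in(0,1/2]$, call a coefficient estimator *$(K,p)$-safe* if
$$
\mathbb E\|\hat\theta_j-\theta_j^\star\|_\Gamma^2\le K\,\mathbb E\|\tilde\theta_j-\theta_j^\star\|_\Gamma^2
$$
in all cases of Definition 1. Here $\Gamma$ ranges over the second moments of $(1-p)P_j+pQ$, with $Q$ any law on the unit ball.

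**Corollary 2 (Shifted Test Laws).** *Theorem 4 and Corollary 1 hold for $(K,p)$-safe estimators, with $N$ replaced by $N_p=\min(N,1/p)$ in the weights.*

For isotropic covariates with $\lambda_1\asymp1/d$ and $p\ge1/N$, pooling therefore costs a factor of order $1+p\sqrt{d\log m}$.

## 6 Results for Nonlinear Predictors

A predictor can inspect the test point before deciding whether to transfer. Run Algorithm 1 with $t=\infty$ and define
$$
\hat f_j(x):=\begin{cases}x^\top\hat\theta_j,&x^\top V_j^{-1}x\le1,\\ x^\top\tilde\theta_j,&\text{otherwise.}\end{cases} \tag{2}
$$

**Theorem 6 (Safety without a Spectral Term).** *The predictor (2) is $C_1$-safe for a universal constant $C_1$. For every common regular law and all $(\varepsilon,\delta)$-related parameters,*
$$
\frac1m\sum_j\mathbb E\mathcal E_j\lesssim\mathcal R_0 .
$$

Thus, under fast eigendecay, the safety factors needed for the rate (1) by coefficient estimators and by general predictors differ by a factor of order $d$.

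## 7 Conclusion

Out of sample, small eigenvalues limit what a safe coefficient estimator can gain from other tasks, and the exposed dimension determines the limit. The loss can be removed by accepting a larger safety factor, collecting enough unlabeled covariates, or using a nonlinear predictor.

Our upper bounds assume Gaussian noise of known variance. We have not determined the rate when outliers and arbitrary covariances are present together. The lower bound uses an unrestricted parameter and a rare subpopulation. It therefore does not conflict with guarantees that assume bounded parameters, or moment equivalence with no test shift.

# Supplementary Materials

## A Geometry of One Transfer Step

Fix a task $j$. Write $\mathbb E_X$ and $\mathbb P_X$ for conditioning on all covariates, and put $g=z-b\sim\mathcal N(0,I_d)$. Define $M\succ0$, a function of $H$, by
$$
\|a\|_M^2:=\sum_k\Big(\hat w_k+\frac1d\Big)[a]_k^2 .
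$$
We first show that the tests control the bias in this norm. We then show that this norm controls the unknown population norm.

**Lemma 1 (Noise and Bias).** *For any pilot, write $\mathsf T(\mu)-\theta_j^\star=\mathsf n+\mathsf b$, where $[\mathsf b]_k=\sigma b_k\mathbf 1\{k>\hat k\}$. For every fixed $\Gamma\succeq0$,*
$$
\mathbb E_X\|\mathsf n\|_\Gamma^2\le26\operatorname{Tr}(\Gamma H^{-1}),\qquad
\mathbb E_X\|\mathsf b\|_H^2\le102d,\qquad
\mathbb E_X\|\mathsf b\|_M^2\le24t+102 .
$$

*Proof.* **Step 1: Noise.** We have
$$
\mathsf n=(\check\theta_j-\theta_j^\star)+\sigma\sum_{k>\hat k}g_kh_k^{-1/2}q_k .
$$
The first term has mean squared $\Gamma$-norm $\operatorname{Tr}(\Gamma H^{-1})$. The tail sums form a martingale as the starting index decreases. By Doob's inequality, their maximal $\Gamma$-norm has second moment at most $4\operatorname{Tr}(\Gamma H^{-1})$. Since $\sigma^2\le3$, the first bound follows.

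**Step 2: Unweighted Bias.** If $\hat k<d$, then $\|z\|_2^2\le16d$, so
$$
\|b\|_2^2\le32d+2\|g\|_2^2. \tag{3}
$$
If $\hat k=d$, then $\mathsf b=0$. This gives the second bound.

**Step 3: Weighted Bias.** Assume $t<\infty$. Put $s_k=\sum_{l\ge k}\hat w_lb_l^2$ and $\eta=1/(4t)$. Let $k_0$ be the least index with $\sum_{l\ge k_0}\hat w_l^2\le t^2$. Then $\eta\hat w_l\le1/4$ for $l\ge k_0$. By Lemma 8,
$$
Z_k:=\exp\Big(-\eta T_k+\tfrac23\eta s_k-\eta^2\sum_{l\ge k}\hat w_l^2\Big),\qquad k=d+1,d,\dots,k_0,
$$
is a supermartingale with $Z_{d+1}=1$. The maximal inequality gives $\mathbb P_X(\max_k\log Z_k>y)\le e^{-y}$, so $\mathbb E_X\max_k\log Z_k\le1$.

By construction, $\hat k+1\ge k_0$ and $T_{\hat k+1}\le t$. Hence
$$
\tfrac23\eta\,s_{\hat k+1}\le\max_k\log Z_k+\tfrac14+\tfrac1{16},
$$
and $\mathbb E_Xs_{\hat k+1}\le8t$. Finally, $\|\mathsf b\|_M^2=\sigma^2s_{\hat k+1}+\|\mathsf b\|_H^2/d$. ∎

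**Lemma 2 (Passing to the Population Norm).** *Let $\Lambda=\max\{\|v\|_{\bar\Sigma_j}^2:\|v\|_M=1\}$. For every $P_j\in\mathcal P$,*
$$
\mathbb E[\Lambda\mathbf 1_{\mathcal A_j}]\le120\,\mathcal I(P_j).
$$

*Proof.* Condition on $H$, and let $v$ attain the maximum. Write $v=v_0+v_1$, where $v_0$ is the projection of $v$ onto the eigenvectors with $Ndh_k\le n_0$. Then $\Lambda\le2\|v_0\|_{\bar\Sigma_j}^2+2\|v_1\|_{\bar\Sigma_j}^2$.

**Step 1: Weak Directions.** On these eigenvectors $\hat w_k\ge1/2$, so $\|v_0\|_H^2\le2$. On $\mathcal A_j$,
$$
\|v_0\|_{\bar\Sigma_j}^2\le2\operatorname{Tr}(\bar\Sigma_jH^{-1})\le18\operatorname{Tr}(\bar\Sigma_jV_j^{-1}).
$$

**Step 2: Strong Directions.** On the other eigenvectors $\hat w_kh_k\ge n_0/(2Nd)$. Therefore
$$
\|v_1\|_2^2\le R:=2Nd/n_0,\qquad\|v_1\|_H^2\le d .
$$
Given $H$, the variables $(x_{ji}^\top v_1)^2/R$ for $n_0<i\le N$ are i.i.d. and lie in $[0,1]$. There are at least $N/2$ of them, and on $\mathcal A_j$ their sum is at most $3/2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, Markov's inequality gives
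$$
\mathbb P(\mathcal A_j\mid H)\le e^{3/2}\exp\Big(-\frac{N\|v_1\|_{\bar\Sigma_j}^2}{4R}\Big).
$$
Using $ye^{-y}\le1/e$ and $n_0\ge n/3$,
$$
\|v_1\|_{\bar\Sigma_j}^2\,\mathbb P(\mathcal A_j\mid H)\le4e^{1/2}R/N\le42d/n .
$$

Combining the two steps, $\mathbb E[\Lambda\mathbf 1_{\mathcal A_j}]\le36\,\mathcal I(P_j)+84d/n\le120\,\mathcal I(P_j)$. ∎

**Lemma 3 (Cost of Withholding Transfer).** *Suppose $H\succeq n_0\Sigma/2$ and $\|b\|_2^2\le n\delta^2\le d$. With $\Psi$ computed from $\Sigma$,*
$$
\mathbb E_X\|\mathsf T(\mu)-\mu\|_H^2\lesssim n\delta^2+\Psi(t/128,\delta)+de^{-d}.
$$

*Proof.* The squared norm equals $\sigma^2\sum_{k\le\hat k}z_k^2$. By Cauchy–Schwarz, its mean is at most
$$
6\|b\|_2^2+6\sqrt3\sum_k\mathbb P_X(\hat k\ge k)^{1/2}. \tag{4}
$$
Gaussian concentration gives $\mathbb P_X(\|z\|_2^2>16d)\le\mathbb P(\|g\|_2>3\sqrt d)\le e^{-2d}$. This settles the case $t=\infty$.

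For finite $t$, put $s=t/128$. The hypothesis on $H$ gives $h_l\ge n_0\lambda_l/2$, so $\hat w_l\le2w_l$. Fix $k$ with $n\delta^2w_k\le s$. We claim that
$$
\mathbb P_X(\hat k\ge k)\le e^{-2d}+2e^{-4\phi_k(s)}. \tag{5}
$$

If $\sum_{l\ge k}\hat w_l^2>t^2$, then $W_k>t/2$ and $\phi_k(s)\le1/4096$. The right side of (5) then exceeds one.

Otherwise it suffices to bound $\mathbb P_X(\max_{l\ge k}T_l>t)$. Take
$$
\eta=\min\Big(\frac t{32W_k^2},\frac1{8w_k}\Big).
$$
The process $e^{\eta T_l}$ is a submartingale as $l$ decreases. Doob's inequality and Lemma 8 give
$$
\mathbb P_X\Big(\max_{l\ge k}T_l>t\Big)
\le\exp\big(-\eta t+8\eta^2W_k^2+4\eta w_kn\delta^2\big)
\le e^{-\eta t/4}\le e^{-4\phi_k(s)} .
$$
This proves (5).

The indices with $n\delta^2w_k>s$ contribute at most their number to the sum in (4). For the others, put $\psi=\Psi(s,0)$. Then $e^{-\phi_k(s)}\le\min(1,\psi/k)$, and so
$$
\sum_ke^{-2\phi_k(s)}\le\int_0^\infty\min(1,\psi/y)^2\,dy=2\psi .
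$$
Substituting in (4) proves the lemma. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 3

**Step 1: Safety.** Each output is a convex combination of $\tilde\theta_j$ and vectors $\mathsf T(\mu)$. The weights depend only on the covariates, and the vectors $\mathsf T(\mu)$ appear only on $\mathcal A_j$. There $H^{-1}\preceq9V_j^{-1}$. Convexity and Lemma 1 give
$$
\mathbb E_X\mathcal E_j\le468\operatorname{Tr}(\bar\Sigma_jV_j^{-1})+2(24t+102)\Lambda\mathbf 1_{\mathcal A_j}.
$$
Taking expectations and applying Lemma 2 proves safety for both variants.

**Step 2: A Good Event.** Lemma 1 with $\Gamma=H$ gives
$$
\mathbb E_X\|\mathsf T(\mu)-\theta_j^\star\|_H^2\le256d. \tag{6}
$$
Hence $\mathbb E_X\|\hat\theta_j-\theta_j^\star\|_{V_j}^2\lesssim d$ for every design and every $t\le\infty$. It follows that
$$
\mathbb E_X\mathcal E_j\lesssim d\,\big\|\bar\Sigma_j^{1/2}V_j^{-1}\bar\Sigma_j^{1/2}\big\|_{\rm op}. \tag{7}
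$$
For a regular law, Lemma 9(b) bounds the $L^2$ norm of the right side by $Cd/n$. Thus $\mathbb E\mathcal E_j\lesssim d/n$, and we may assume $n\delta^2\le d$.

Let $\Omega$ be the event that, for every task, each of $H$, $H'$ and $V_j$ lies between $1/2$ and $3/2$ times its expectation. By Lemma 9(a), $\mathbb P(\Omega^c)\le6me^{-cn}\le e^{-2d}$. By (7) and Cauchy–Schwarz, $\Omega^c$ contributes at most $Cde^{-d}/n\le Cd/(mn)$ to the risk.

**Step 3: Transfer.** On $\Omega$, all design checks in Algorithm 1 pass, and $\mathcal E_j\le(2/n_0)\|\hat\theta_j-\theta_j^\star\|_H^2$. For $j\in S$, write $\hat\theta_j-\theta_j^\star=e_1+e_2+e_3$, where
$$
\begin{aligned}
e_1&=\frac1{m-1}\sum_{j'\in S\setminus\{j\}}(\mu_{j'}-\theta_j^\star),\\
e_2&=\frac1{m-1}\sum_{j'\in S\setminus\{j\}}\big(\mathsf T(\mu_{j'})-\mu_{j'}\big),\\
e_3&=\frac1{m-1}\sum_{j'\notin S}\big(\mathsf T(\mu_{j'})-\theta_j^\star\big).
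\end{aligned}
$$
For $j'\in S$ we have $\|\theta_{j'}^\star-\theta_j^\star\|_H^2\le3n\delta^2$. The pilots are conditionally independent with covariance $2H^{-1}$, so
$$
\mathbb E_X\|e_1\|_H^2\le3n\delta^2+\frac{2d}{m-1}.
$$
These pilots have $\|b\|_2^2\le n\delta^2$, so Lemma 3 and convexity give
$$
\mathbb E_X\|e_2\|_H^2\lesssim n\delta^2+\Psi(t/128,\delta)+d/m .
$$
Finally, (6) gives $\mathbb E_X\|e_3\|_H^2\le(2\varepsilon)^2\cdot256d$. Adding the three bounds completes the proof. ∎

### B.2 Upper Bounds in Theorems 4 and 5

Take $t=K/C_0$. Averaging Theorem 3 over the tasks gives the upper bound in Theorem 4.

For Theorem 5, Step 2 above applies unchanged. With identical parameters the pooled pilot has $b=0$, and on $\Omega$,
$$
\mathbb E_X\|\mu-\theta_j^\star\|_H^2=2\operatorname{Tr}(HF^{-1})\le6\operatorname{Tr}\Big(\bar\Sigma_j\Big(\sum_{j'}\bar\Sigma_{j'}\Big)^{-1}\Big).
$$
These bounds sum over $j$ to $6d$. Lemma 3 with $\delta=0$ bounds $\mathsf T(\mu)-\mu$, and the claim follows. ∎

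### B.3 Proof of Theorem 6

Let $x_{j0}\sim P_j$ be a fresh covariate, and put $\ell=x_{j0}^\top V_j^{-1}x_{j0}$.

**Safety.** The event $\ell>1$ contributes at most $\mathcal I(P_j)$. On $\ell\le1$, convexity lets us treat one source $j'$ at a time. The fallback $\tilde\theta_j$ and the noise term $\mathsf n$ contribute $O(\mathcal I(P_j))$, as in B.1.

Since $t=\infty$, the bias is either zero or the fixed vector $\Delta=\theta_{j'}^\star-\theta_j^\star$. In the second case, (3) gives
$$
\|\Delta\|_{V_j}^2\le27\|b\|_2^2\le Z:=27(32d+2\|g\|_2^2).
$$
When the pilot is not formed, define $g$ to be a fresh standard normal vector. Then $Z$ is independent of all covariates, and $\mathbb EZ=918d$.

The condition $\ell\le1$ implies $(x_{j0}^\top\Delta)^2\le\|\Delta\|_{V_j}^2$. The mean squared bias is therefore at most
$$
\mathbb E\Big[(x_{j0}^\top\Delta)^2\,\mathbf 1\Big\{\sum_{i=0}^n(x_{ji}^\top\Delta)^2\le2Z\Big\}\Big]\le\frac{2\,\mathbb EZ}{n+1}\lesssim\mathcal I(P_j),
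$$
by exchangeability of $x_{j0},\dots,x_{jn}$.

**Transfer.** The risk of (2) exceeds that of $\hat\theta_j$ by at most $\mathbb E[\ell\mathbf 1\{\ell>1\}]$. Lemma 9 gives $\mathbb E\ell^2\lesssim d^2/n^2$ and $\mathbb P(\ell>1)\le4e^{-cn}$. So the excess is $O(d/(mn))$. Steps 2 and 3 of B.1, with $t=\infty$, finish the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Reduction to a Sequence Model

Fix a task $j$ with a regular law $P_j$, and choose coordinates in which its covariance $\Sigma$ is diagonal. Fix the distribution of the other tasks' data. Their parameters may be fixed, or drawn from a prior independently of $\theta_j^\star$.

For a reference point $\theta^0$, put
$$
\vartheta=(2n\Sigma)^{1/2}(\theta_j^\star-\theta^0),\qquad\hat\vartheta=(2n\Sigma)^{1/2}(\hat\theta_j-\theta^0).
$$
Then $\mathcal E_j=\|\hat\vartheta-\vartheta\|_2^2/(2n)$. The event $\Omega_0=\{V_j\preceq2n\Sigma\}$ has probability at least $1/2$. Write $\mathbb P'_\vartheta$ for the law of the experiment conditioned on $\Omega_0$.

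**Lemma 4 (Simulation).** *Under $\mathbb P'_\vartheta$, the vector $\hat\vartheta$ is distributed as the output of one fixed randomized estimator applied to $y\sim\mathcal N(\vartheta,I_d)$.*

*Proof.* Generate the other tasks' data, and generate task $j$'s covariates conditionally on $\Omega_0$. Neither step uses $\vartheta$. Let $X$ be the labeled design and put $D=X(2n\Sigma)^{-1/2}$, so that $\|D\|_{\rm op}\le1$. The vector
$$
X\theta^0+Dy+\mathcal N(0,I_n-DD^\top)
$$
has law $\mathcal N(X\theta_j^\star,I_n)$. Use it as task $j$'s responses and run the procedure. ∎

**Lemma 5 (Safety Controls Every Direction).** *Suppose the procedure is weakly $K$-safe. There is $\kappa=CK\ge1$ such that, for all $v,\vartheta\in\mathbb R^d$,*
$$
\mathbb P'_\vartheta\Big(\langle v,\hat\vartheta-\vartheta\rangle^2>\kappa\sum_l\frac{v_l^2}{w_l}\Big)\le\frac14. \tag{8}
$$

*Proof.* Let $u$ be a unit vector and put $p=1/(2N)$. Let $P^u$ be the law of $x+\beta u/2$, where $x\sim P_j$ and $\beta\sim\mathrm{Bernoulli}(p)$ are independent. Then $P^u\in\mathcal P$, and its second moment is $\Sigma+\frac p4uu^\top$.

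**Step 1: ITL under $P^u$.** Condition on the labeled sample's values of $\beta$, and pair up observations with equal values. This produces at least $(n-2)/2$ disjoint pairs. For each pair $x,x'$,
$$
xx^\top+x'x'^\top\succeq\tfrac12(x-x')(x-x')^\top,
$$
and the shift cancels in the difference. The vectors $\Sigma^{-1/2}(x-x')/\sqrt2$ are i.i.d. and isotropic, with marginal densities at most $\sqrt2L$. Lemma 9(b) gives $\mathbb E\|\Sigma^{1/2}V_j^{-1}\Sigma^{1/2}\|_{\rm op}\le C/n$ under $P^u$. Therefore
$$
\mathcal I(P^u)\le\frac Cn\big(d+p\,u^\top\Sigma^{-1}u\big).
$$

**Step 2: The Subpopulation Is Missed.** Under $P^u$, with probability at least $(1-p)^N/2\ge1/4$, no covariate is shifted and $\Omega_0$ holds. Conditionally on this event, the data have law $\mathbb P'_\vartheta$. The population MSE under $P^u$ is at least $\frac p4\langle u,\hat\theta_j-\theta_j^\star\rangle^2$. Weak safety thus gives, with $\mathbb P'_\vartheta$-probability at least $3/4$,
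$$
\langle u,\hat\theta_j-\theta_j^\star\rangle^2\le\frac{CK}n\big(Nd\|u\|_2^2+u^\top\Sigma^{-1}u\big). \tag{9}
$$
By homogeneity, (9) holds for each fixed $u\in\mathbb R^d$. Taking $u=(2n\Sigma)^{1/2}v$ gives (8). ∎

### C.2 Accuracy in Every Direction Forces a Large Output

We place a random-sign perturbation in many coordinates. By (8), the output must correlate with it. The data say little about the signs, so such correlation is possible only if the output is long.

**Lemma 6 (Key Lemma).** *Let a randomized estimator in the model $y\sim\mathcal N(\vartheta,I_d)$ satisfy (8) with $\kappa\ge1$, and put $s=4\kappa$. Let $a\ne0$ satisfy $0\le a_l\le w_l$ for all $l$. Draw $\vartheta_l=\pm\tau_l$ with independent uniform signs, where*
$$
\tau_l^2=s\,a_l/\|a\|_2^2 .
$$
*Then, with probability at least $1/2$,*
$$
\|\hat\vartheta\|_2^2\ge\frac{\|a\|_2^2}{48\|a\|_\infty^2}.
$$

*Proof.* Put $v_l=a_l\vartheta_l$. For every choice of signs, $\langle v,\vartheta\rangle=s$ and $\sum_lv_l^2/w_l\le s$. Apply (8) conditionally on the signs. Since $\sqrt{\kappa s}=s/2$,
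$$
\mathbb P\big(\langle v,\hat\vartheta\rangle\ge s/2\big)\ge3/4. \tag{10}
$$

Given $y$ and the estimator's randomness, the coordinates $\vartheta_l$ are independent. Their means are $\pi_l=\tau_l\tanh(\tau_ly_l)$ and their variances are at most $\tau_l^2$. Moreover,
$$
\mathbb E\pi_l^2\le\tau_l^2\min\{1,\tau_l^2(1+\tau_l^2)\}\le2\tau_l^4 .
$$
Let $\hat u=\hat\vartheta/\|\hat\vartheta\|_2$, with $\hat u=0$ if $\hat\vartheta=0$. Then
$$
\mathbb E\langle v,\hat u\rangle^2
\le2\sum_la_l^2\tau_l^4+\max_la_l^2\tau_l^2
\le\frac{2s^2\|a\|_\infty^2+s\|a\|_\infty^3}{\|a\|_2^2}
\le\frac{3s^2\|a\|_\infty^2}{\|a\|_2^2},
$$
because $\|a\|_\infty\le1\le s$. By Markov's inequality,
$$
\mathbb P\Big(\langle v,\hat u\rangle^2\le\frac{12s^2\|a\|_\infty^2}{\|a\|_2^2}\Big)\ge\frac34. \tag{11}
$$
On the intersection of the events in (10) and (11), the identity $\langle v,\hat\vartheta\rangle=\|\hat\vartheta\|_2\langle v,\hat u\rangle$ gives the claim. ∎

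### C.3 Proof of Theorem 2

Take $\theta^0$ to be the parameter of task $j$ at which the bound is claimed. Lemmas 4 and 5 allow us to apply Lemma 6. Fix $k$, and consider the two choices
$$
a_l=\min(w_l,w_k)\qquad\text{and}\qquad a_l=w_k\mathbf 1\{l\le k\}. \tag{12}
$$
Both have $\|a\|_2^2/\|a\|_\infty^2\ge k$. Under either prior, the event $E=\{\|\hat\vartheta\|_2^2\ge k/48\}$ therefore has probability at least $1/2$.

The likelihood ratio of the mixture law of $y$ to $\mathcal N(0,I_d)$ has second moment
$$
\prod_l\cosh(\tau_l^2)\le\exp\Big(\min\Big\{\sum_l\tau_l^4,\ \sum_l\tau_l^2\Big\}\Big).
$$
The first choice in (12) has $\sum_l\tau_l^4=s^2/W_k^2$. The second has $\sum_l\tau_l^2=s/w_k$. Using the better one, Cauchy–Schwarz gives
$$
\tfrac14\le e^{\phi_k(s)}\,\mathbb P'_0(E).
$$
At $\vartheta=0$, the event $E$ says that $\mathcal E_j\ge k/(96n)$. Since $\mathbb P(\Omega_0)\ge1/2$ and $s=CK$, the probability bound follows. Maximizing over $k$ gives the bound on $\mathbb E\mathcal E_j$. ∎

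### C.4 Lower Bounds in Theorems 4 and 5

The next lemma is the usual lower bound of Duan and Wang (2023), adapted to our setting. It does not use safety.

**Lemma 7.** *We have $\mathcal R_K\gtrsim\mathcal R_0$ and $\mathcal R_K'\ge d/(mn)$.*

*Proof.* Give all tasks one common parameter with prior $\mathcal N(0,\tau^2I)$. By Jensen's inequality, the Bayes risk of task $j$ is at least
$$
\operatorname{Tr}\Big(\bar\Sigma_j\Big(n\sum_{j'}\bar\Sigma_{j'}+\tau^{-2}I\Big)^{-1}\Big).
$$
Averaging over $j$ and letting $\tau\to\infty$ gives $d/(mn)$. Independent priors of this form on $\varepsilon m$ tasks, with the other parameters zero, give $\varepsilon d/n$.

For the remaining term, take $\theta^0=0$ and $\tau^2=\min(1,2n\delta^2/d)$. Give every task independent uniform coordinates $\vartheta_l=\pm\tau$. These parameters are $(0,\delta)$-related. By Lemma 4, each sign is estimated wrongly with $\mathbb P'$-probability at least $\mathbb P(\mathcal N(0,1)>1)$, and each such error costs at least $\tau^2$. Every task thus has Bayes risk $\gtrsim d\tau^2/n\gtrsim\min(\delta^2,d/n)$. ∎

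A $K$-safe estimator is weakly $16K$-safe. Applying Theorem 2 to every task at the zero parameter gives
$$
\mathcal R_K\gtrsim\frac{\Psi(CK,0)}n,\qquad \mathcal R'_K\gtrsim\frac1{mn}\sum_j\Psi_j(CK,0).
$$
With Lemma 7, this proves Theorem 5.

For Theorem 4 it remains to handle the count in Definition 2. Let $s=CK$ be as in Lemma 6, and suppose $k:=\#\{l:n\delta^2w_l>s\}\ge1$. Take $\theta^0=0$, and give the tasks independent parameters from the second prior in (12). Each has
$$
\|\vartheta\|_2^2=s/w_k<n\delta^2,
$$
so the tasks are $(0,\delta)$-related. For each task, Lemma 6 gives
$$
\mathbb E'\|\hat\vartheta-\vartheta\|_2^2\ge\tfrac12\mathbb E'\|\hat\vartheta\|_2^2-n\delta^2\ge\frac k{192}-n\delta^2,
$$
where $\mathbb E'$ averages $\mathbb P'_\vartheta$ over the prior. If $n\delta^2\le k/384$, this yields $\mathcal R_K\gtrsim k/n$. Otherwise $\min(\delta^2,d/n)\ge k/(384n)$, and Lemma 7 yields the same bound. ∎

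## D Proofs of the Corollaries

**Proof of Corollary 1.** Put $\zeta=\log(1/\gamma)$. Since $\gamma\ge1/m\ge e^{-d}$, we have $\zeta\le d$.

For sufficiency, let $s\ge w_1(2\sqrt{d\zeta}+n\delta^2)$. Since $W_k\le w_1\sqrt d$, we have $\phi_k(s)\ge2\zeta$ for all $k$, and the count in $\Psi(s,\delta)$ is zero. Thus $\Psi(s,\delta)\le\gamma^2d$. Theorem 4 with $K=C\max(1,s)$ gives $\mathcal R_K\le\gamma d/n$ in the stated range of $\gamma$.

For necessity, suppose $\mathcal R_K\le\gamma d/n$. Theorem 4 gives $\Psi(CK,\delta)\le C\gamma d$. Take $k=\lceil d/2\rceil$, for which $W_k^2\ge dw_1^2/(2A^2)$. When $\gamma$ is small, the first term of $\Psi$ forces $\phi_k(CK)\ge\zeta/2$, so $K\gtrsim w_1\sqrt{d\zeta}$. The count must be less than $k$, so $CK\ge n\delta^2w_k\ge n\delta^2w_1/A$. ∎

**Proof of Corollary 2.** For the upper bound, use $N_p$ in $\hat w_k$ and leave $\mathcal A_j$ unchanged. Only Lemma 2 needs checking, with $\Gamma$ in place of $\bar\Sigma_j$. Step 1 is unchanged. In Step 2 we now have $\|v_1\|_2^2\le2N_pd/n_0\le R$, and
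$$
\|v_1\|_\Gamma^2\le\|v_1\|_{\bar\Sigma_j}^2+p\|v_1\|_2^2\le\|v_1\|_{\bar\Sigma_j}^2+2d/n_0 .
$$
The ITL risk under $\Gamma$ is at least $d/(2n)$, so the lemma holds with a larger constant.

For the lower bound, if $p\le1/N$, take $Q=P_j$ to recover $K$-safety. Otherwise keep the regular training law, and let $Q$ be the point mass at a unit vector $u$. By Lemma 9(b), the ITL risk is at most $C(d+p\,u^\top\Sigma^{-1}u)/n$. Markov's inequality, followed by conditioning on $\Omega_0$, gives (9) with $1/p$ in place of $N$. The rest of Appendix C uses safety only through (9). ∎

## E Technical Lemmas

**Lemma 8.** *If $z\sim\mathcal N(b,1)$ and $0\le y\le1/4$, then*
$$
\mathbb Ee^{y(z^2-1)}\le e^{2y^2+2yb^2},\qquad
\mathbb Ee^{-y(z^2-1)}\le e^{y^2-2yb^2/3}.
$$

*Proof.* For $\eta<1/2$,
$$
\log\mathbb Ee^{\eta(z^2-1)}=-\eta-\tfrac12\log(1-2\eta)+\frac{\eta b^2}{1-2\eta}.
$$
Take $\eta=\pm y$, and use $-y-\frac12\log(1-2y)\le2y^2$ and $y-\frac12\log(1+2y)\le y^2$. ∎

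**Lemma 9 (Known Concentration Bounds).** *Let $\xi_1,\dots,\xi_s$ be i.i.d., centered and isotropic in $\mathbb R^d$, with $s\ge Cd$. Put $\hat S=s^{-1}\sum_i\xi_i\xi_i^\top$.*

*(a) If all unit marginals have sub-Gaussian norm at most $L$, then*
$$
\mathbb P\big(\|\hat S-I\|_{\rm op}>\tfrac12\big)\le2e^{-cs},\qquad
\mathbb P\big(\|\xi_1\|_2^2>s/2\big)\le2e^{-cs},\qquad
\mathbb E\|\xi_1\|_2^4\le Cd^2 .
$$

*(b) If all unit marginals have densities bounded by $\sqrt2L$, then $\mathbb E\|\hat S^{-1}\|_{\rm op}^2\le C$.*

*Proof.* The first bound in (a) is Theorem 4.6.1 of Vershynin (2018). A union bound over a $1/2$-net of the sphere gives $\mathbb P(\|\xi_1\|_2>y)\le2\cdot5^de^{-cy^2}$, which implies the other two.

For (b), every unit $v$ satisfies $\mathbb P(|v^\top\xi_1|\le y)\le2\sqrt2Ly$ for all $y>0$. Under this small-ball condition and $s\ge6d$, Theorem 4 of Mourtada (2022) states that
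$$
\mathbb P\big(\lambda_{\min}(\hat S)\le y\big)\le(C'y)^{s/6},\qquad y\in(0,1),
$$
where $C'$ depends only on $L$. Integrating this tail for $s\ge18$ gives (b). ∎
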